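\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\gO}{\mathcal{O}}

\title{\textbf{Monotone Quantities Give Short Proofs of the Catapult Bounds for Polyak's Momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{plwzy} bound from below the sharpness that Polyak's momentum loses during a catapult in a ReLU scalar network.
We prove their main theorem in a few lines and in a stronger form, by observing that an extrapolated iterate contracts at every step.
Their companion theorem for gradient descent follows from one identity and one induction, with no splitting of the trajectory into phases.
A variant of the second argument extends the companion theorem to each fixed momentum parameter, a case they left open.
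\end{abstract}

\section{Introduction}
Momentum affects which minimum an optimizer selects, and the effect is pronounced when the learning rate is large.
We study the heavy-ball method (PHB) of \citet{polyak} for a loss $\mathcal L$, written as
\begin{equation}\label{eq:phb}
\theta_{t+1}=\theta_t-(1+\beta)\eta\nabla\mathcal L(\theta_t)+\beta(\theta_t-\theta_{t-1}),\qquad \theta_{-1}=\theta_0,
\end{equation}
with $\eta>0$ and $\beta\in[0,1)$. Gradient descent (GD) is the case $\beta=0$.
With this scaling, the stability threshold for the \emph{sharpness}, the top eigenvalue of the Hessian, is $2/\eta$ for every $\beta$.

A run started near a minimum slightly sharper than $2/\eta$ can undergo a \emph{catapult} \citep{lewkowycz}: the loss spikes, and the iterates settle at a flatter minimum.
\citet{plwzy}, henceforth PLWZY, found that momentum can enlarge the drop in sharpness considerably, and they attribute this to a longer period of self-stabilization \citep{damian}.
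They prove two theorems about a two-parameter model.
The main one (their Theorem~4.1) bounds the drop from below for all $\beta$.
Its companion (their Theorem~4.2, made explicit in their Theorem~B.1) bounds the drop from above for GD.
Theirs are the only proofs of these statements that we know of.

\paragraph{Contributions.}
We give simpler, self-contained proofs of both theorems.
\begin{itemize}
\item We obtain the main theorem from a one-step contraction, which also improves its factor $1/(1+\eta C_v)$ to $e^{-\eta C_v}$ (Theorem~\ref{thm:main}; the entire proof is Appendix~\ref{app:main}).
\item We obtain the GD theorem from a single Lyapunov function, which also improves the bound from $\gO(\sqrt\epsilon)$ to $\gO(\epsilon+|v_0|)$ (Theorem~\ref{thm:gd}; the entire proof is Appendix~\ref{app:gd}).
\item As by-products, we determine the GD drop to leading order (Corollary~\ref{cor}) and extend the upper bound to PHB (Theorem~\ref{thm:phb}). The two proofs above do not depend on these.
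\end{itemize}

\section{Catapults in the ReLU Scalar Network}\label{sec:setting}
\paragraph{Setting.}
We keep the notation of PLWZY. The loss is $\mathcal L(u,v)=\frac12u^2v^2\mathbf 1[u\ge0]$, and a minimum $(u,0)$ with $u\ge0$ has sharpness $u^2$.
Whenever $u_t\ge0$, the iteration \eqref{eq:phb} reads
\begin{align}
u_{t+1}-u_t&=\beta(u_t-u_{t-1})-(1+\beta)\eta u_tv_t^2,\label{eq:u}\\
v_{t+1}-v_t&=\beta(v_t-v_{t-1})-(1+\beta)\eta u_t^2v_t.\label{eq:v}
\end{align}
The run starts at $u_0=\sqrt{(2+\epsilon)/\eta}$ with $\epsilon>0$.
Write $u_\infty:=\lim_t u_t$ and $\Delta S_\infty:=u_0^2-u_\infty^2$. Set $\kappa:=\frac{1+\beta}{1-\beta}$ and
\[
\tau_0:=\inf\{t:u_t<0\},\quad
\tau_u:=\inf\Big\{t:u_t^2<\frac{2-\epsilon}{\eta}\Big\},\quad
C_u:=\frac{u_{\tau_u}-\beta u_{\tau_u-1}}{1-\beta},\quad
C_v:=\kappa\sum_{t\ge\tau_u}v_t^2 .
\]
As in PLWZY, statements involving $C_u$ and $C_v$ presuppose $\tau_u<\infty$.
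Multiplying $(u,v)$ by $\sqrt\eta$ reduces the dynamics to $\eta=1$, and we use this normalization when convenient.

\paragraph{The Two Bounds.}
The main theorem of PLWZY states that
\begin{equation}\label{eq:target1}
u_\infty\le\frac{C_u}{1+\eta C_v}\qquad\text{if }\tau_0=\infty\text{ and }\epsilon,|v_0|<1 .
\end{equation}
The companion theorem states that
\begin{equation}\label{eq:target2}
u_\infty\ge\sqrt{2/\eta}-\gO(\sqrt\epsilon)\ \text{ and }\ \Delta S_\infty\le\gO(\sqrt\epsilon)
\qquad\text{if }\beta=0,\ \epsilon=o(1),\ v_0^2=\gO(\epsilon),\ \eta=\Theta(1).
\end{equation}

\section{Why Short Proofs? Because One Step Already Contains Each Bound}\label{sec:why}
\paragraph{The Coasting Point.}
If the gradient were switched off at time $t$, inertia would carry $u$ to
\begin{equation}\label{eq:z}
z_t:=u_t+\frac{\beta}{1-\beta}(u_t-u_{t-1})=\frac{u_t-\beta u_{t-1}}{1-\beta}.
\end{equation}
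This is a standard auxiliary sequence for the heavy-ball method \citep[see, e.g.,][]{ghadimi}, and $C_u$ is its value at time $\tau_u$.
Each step lowers $z_t$ by $\eta\kappa v_t^2u_t$. Since $u$ is moving downwards, $u_t\ge z_t$. Hence
\begin{center}
\emph{each step removes at least the fraction $\eta\kappa v_t^2$ of $z_t$.}
\end{center}

\paragraph{Distance in Place of Time.}
For GD we use the elliptical energy introduced by PLWZY,
\[
P_t:=\big(u_t-\sqrt{2/\eta}\big)^2+\tfrac12v_t^2 .
\]
Its relative increase in one step is at most a constant times the distance $u_t-u_{t+1}$.
A catapult may last very long, but these distances sum to at most $u_0$.
There is therefore no need to know when the threshold is crossed or how fast $v_t$ decays.

\section{Bounding the Sharpness Reduction}\label{sec:results}
We state the results here and prove them in full in Appendix~\ref{app:proofs}.

\subsection{Bound \#1. The Reduction from Below}
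\begin{theorem}\label{thm:main}
If $\tau_0=\infty$, then $u_t$ converges, and for every $s\ge0$,
\[
0\le u_\infty\le z_s\exp\Big(-\eta\kappa\sum_{t\ge s}v_t^2\Big).
\]
In particular, $u_\infty\le C_ue^{-\eta C_v}\le \dfrac{C_u}{1+\eta C_v}$, and $\Delta S_\infty\ge u_0^2-C_u^2e^{-2\eta C_v}$.
\end{theorem}
This contains \eqref{eq:target1} and does not require $\epsilon,|v_0|<1$.
If the series diverges, the upper bounds on $u_\infty$ are read as $0$.

\subsection{Bound \#2. The Reduction from Above}
\begin{theorem}\label{thm:gd}
Let $\beta=0$ and $\eta P_0\le1/200$. Then $\tau_0=\infty$, and both $u_t$ and $P_te^{3\sqrt\eta\,u_t}$ are nonincreasing. Moreover,
\[
u_\infty\ge\sqrt{2/\eta}-10\sqrt{P_0}.
\]
\end{theorem}
Since $\sqrt{2+\epsilon}-\sqrt2\le\epsilon/\sqrt8$, we have $\eta P_0\le\epsilon^2/8+\eta v_0^2/2$. Thus
\[
\eta\Delta S_\infty\le\epsilon+20\sqrt{2\eta P_0}=\gO(\epsilon+\sqrt\eta\,|v_0|),
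\]
and \eqref{eq:target2} follows.
The same Lyapunov function yields the leading term of the drop and the explicit form of the companion theorem.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:gd}, let $v_0\ne0$.

(a) As $\eta P_0\to0$, we have $\eta\Delta S_\infty=\epsilon+(1+o(1))\sqrt{\epsilon^2+4\eta v_0^2}$.

(b) If $\eta P_0$ is below a sufficiently small absolute constant, then $\tau_u<\infty$, $P_{\tau_u}\le e^3P_0$, and
\[
u_\infty\ge\sqrt{\frac2\eta}-\sqrt{P_{\tau_u}\exp\Big(\frac{4\eta^2u_{\tau_u}^2P_{\tau_u}}{\epsilon(2-\epsilon)}\Big)} .
\]
\end{corollary}
Part (b) implies Theorem~B.1 of PLWZY, where the bound on $P_{\tau_u}$ is $(\epsilon/\eta+v_0^2/2)$ times a factor exceeding $e^4$.
Part (a) explains the gap between their estimates $\Omega(\epsilon)$ and $\gO(\sqrt\epsilon)$: the first order occurs when $|v_0|=\gO(\epsilon)$, and the second when $v_0^2=\Theta(\epsilon)$.

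PLWZY note that their energy argument does not carry over to momentum. Measuring the energy at the coasting point and adding a kinetic term repairs this.

\begin{theorem}\label{thm:phb}
Let $\beta\in[0,1)$ and $R:=\sqrt{\epsilon^2/8+\kappa^2\eta v_0^2}$. If $\kappa^2R\le1/400$, then $\tau_0=\infty$,
\[
u_\infty\ge(1-R)\sqrt{2/\eta},\qquad\text{and}\qquad\eta\Delta S_\infty\le\epsilon+4R .
\]
\end{theorem}
So \eqref{eq:target2} holds for every fixed $\beta$.
The hypothesis forces $\epsilon=\gO((1-\beta)^2)$, and the large catapult that PLWZY exhibit at $\beta=0.9$, $\epsilon=0.01$ lies outside its range.

\paragraph{Comparisons to Prior Works.}
To prove \eqref{eq:target1}, PLWZY show that $u_t$ is monotone, sum \eqref{eq:u}, and truncate $C_v$ at a level $N$.
This gives an affine recursive inequality for each $N$. They solve it in two cases, distinguished by a further hitting time, and then take a joint limit in $N$ and $t$.
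We share the one-line induction for monotonicity, and the combination $u_t-\beta u_{t-1}$ is already visible in their sum.
Our new step is the comparison $u_t\ge z_t$. It replaces the truncation, the family of recursions, the extra hitting time, the case distinction and the joint limit.

For \eqref{eq:target2}, the energy and the idea of bounding its growth multiplicatively are theirs.
Their one-step estimate rests on a cubic inequality, proved for $u_t\ge1/\sqrt\eta$.
They telescope it before $\tau_u$, estimate the crossing step separately, and handle later times by an induction with a geometric series for $v_t^2$.
We factor the increment exactly, so our estimate is valid down to $u_t=0$ and covers the whole run at once.

\section{Conclusion and Future Work}
Each of the two catapult bounds of PLWZY follows from a one-step inequality, for the coasting point in the first case and for a weighted energy in the second. Both proofs give stronger conclusions than the original ones.

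\noindent\textbf{Future Work.}~~
Like \eqref{eq:target1}, Theorem~\ref{thm:main} involves quantities measured along the trajectory.
It would be useful to express the drop through the initial data alone when $\epsilon/(1-\beta)^2$ is of order one or larger. We do not address that regime here.

\appendix
\section{Related Works}
\paragraph{Large Steps in Product Models.}
\citet{lewkowycz} analyze catapults in a wide version of the $uv$ model, and \citet{wang} prove convergence and balancing for matrix factorization with large steps.
Several monotone quantities are known for GD in such models. They include the sharpness of the gradient flow solution \citep{kreisler}, the function describing the convergence region in \citet{liang}, and the nested quadratic certificates of \citet{moon}.
These control the final sharpness from above, whereas \eqref{eq:target2} requires control from below.
\citet{hofmann} uses the contraction of the imbalance in a two-factor model to describe which minimum is selected near the threshold, a question of the same kind as Corollary~\ref{cor}(a).
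The approximate symmetry behind that corollary was observed by PLWZY.

\paragraph{Self-Stabilization and Momentum.}
\citet{damian} model the amplitude of the oscillation by a differential equation with a conserved quantity.
Removing the alternating sign of $v_t$, as we do in Appendix~\ref{app:phb}, is in the same spirit.
For momentum methods at the edge of stability, \citet{regischewi} give continuous-time models and \citet{regis} gives a variational framework.
The exponential weight in Theorem~\ref{thm:gd} is the usual discrete Gr\"onwall device.

\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $u_{-1}=u_0$ and all $u_t\ge0$, induction in \eqref{eq:u} gives $u_t\le u_{t-1}$.
So $u_t$ converges to some $u_\infty\ge0$, and \eqref{eq:z} shows that $z_t\le u_t$ and $z_t\to u_\infty$.
In terms of $z$, the update \eqref{eq:u} is
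\[
z_{t+1}=z_t-\eta\kappa v_t^2u_t .
\]
Hence $z_t$ decreases to $u_\infty$, so $0\le z_t\le u_t$, and therefore
\[
z_{t+1}\le(1-\eta\kappa v_t^2)\,z_t\le e^{-\eta\kappa v_t^2}z_t .
\]
Iterating from time $s$ proves the first claim. For the rest, take $s=\tau_u$ and use $e^x\ge1+x$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}
Normalize $\eta=1$. If $u_t\ge0$, then $d_t:=u_t-u_{t+1}=u_tv_t^2$ and $v_{t+1}=(1-u_t^2)v_t$.
The two terms of $P_t$ thus change by $d_t(d_t-2u_t+2\sqrt2)$ and $d_t(\frac12u_t^3-u_t)$.
As $\frac12u^3-3u+2\sqrt2=(\sqrt2+\frac u2)(u-\sqrt2)^2$, adding them gives
\begin{equation}\label{eq:identity}
P_{t+1}-P_t=d_t\Big[\Big(\sqrt2+\frac{u_t}2\Big)(u_t-\sqrt2)^2+u_tv_t^2\Big].
\end{equation}
We show by induction that $0\le u_t\le\frac32$ and $P_te^{3u_t}\le P_0e^{3u_0}$.
This holds at $t=0$ because $u_0\le\sqrt2+\sqrt{P_0}<\frac32$. If it holds at $t$, then
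\[
P_t\le e^{9/2}P_0\le100P_0\le\tfrac12 .
\]
So $v_t^2\le1$, and $0\le u_{t+1}\le u_t$.
Termwise, the bracket in \eqref{eq:identity} is at most $3P_t$. Hence $P_{t+1}\le(1+3d_t)P_t\le e^{3d_t}P_t$, that is, $P_{t+1}e^{3u_{t+1}}\le P_te^{3u_t}$.
This completes the induction, and $(u_t-\sqrt2)^2\le100P_0$ gives the bound on $u_\infty$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Normalize $\eta=1$ and put $r_t:=\sqrt2-u_t$.
Theorem~\ref{thm:gd} gives $u_\infty>0$ and $u_0-u_\infty\le11\sqrt{P_0}<1$.
Hence $v_t^2=d_t/u_t\to0$ and $P_t\to r_\infty^2$.
By \eqref{eq:identity}, $P_t$ is nondecreasing, so for every $s$,
\begin{equation}\label{eq:sandwich}
P_s\le r_\infty^2\le P_se^{3(u_s-u_\infty)}\le P_se^{33\sqrt{P_0}} .
\end{equation}

(a) We have $r_\infty\ge r_0$ and $r_\infty^2\ge P_0>r_0^2$, so $r_\infty>0$.
By \eqref{eq:sandwich}, $2-u_\infty^2=r_\infty(\sqrt8-r_\infty)=(1+o(1))\sqrt{8P_0}$.
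It remains to note that $8P_0=(1+o(1))(\epsilon^2+4v_0^2)$ and $u_0^2=2+\epsilon$.

(b) Suppose that $\tau_u=\infty$. Then $|u_t^2-2|\le\epsilon<1$ for all $t$, and $G(u):=\frac14(u^2-2)^2$ is convex for $u\ge1$. Thus
\[
G(u_{t+1})-G(u_t)\ge-G'(u_t)d_t=v_t^2-v_{t+1}^2 .
\]
Summing gives $G(u_\infty)\ge\epsilon^2/4+v_0^2$, a contradiction. So $\tau:=\tau_u$ is finite, and $P_\tau\le P_0e^{3(u_0-u_\tau)}\le e^3P_0$.

Next, $\epsilon<2-u_\tau^2\le\sqrt8\,r_\tau$. Together with $(r_\infty-2r_\tau)^2\ge0$, this yields
\[
3(u_\tau-u_\infty)=3(r_\infty-r_\tau)\le\frac{3r_\infty^2}{4r_\tau}\le\frac{3}{\sqrt2}\cdot\frac{r_\infty^2}{\epsilon}\le\frac{4u_\tau^2P_\tau}{\epsilon(2-\epsilon)} .
\]
The last inequality holds for small $P_0$ because, as $P_0\to0$, we have $r_\infty^2/P_\tau\to1$ by \eqref{eq:sandwich} and $4u_\tau^2/(2-\epsilon)\to4>3/\sqrt2$.
Now apply \eqref{eq:sandwich} with $s=\tau$. \qed

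\subsection{Proof of Theorem~\ref{thm:phb}}\label{app:phb}
Normalize $\eta=1$, and define
\[
w_t:=(-1)^tv_t,\quad m_t:=\frac{\beta}{1-\beta}(w_t-w_{t-1}),\quad V_t:=(w_t+m_t)^2+m_t^2,\quad E_t:=(z_t-\sqrt2)^2+\tfrac12V_t .
\]
For $\beta=0$ we have $E_t=P_t$. In general $z_0=u_0$ and $m_0=(\kappa-1)v_0$, so $E_0\le R^2$.

\paragraph{One step.}
Suppose $u_t>0$. We drop the index $t$ and mark time $t+1$ by a prime. With $h:=\kappa(2-u^2)$, the update \eqref{eq:v} gives
\[
w'+m'=w+m-hw,\qquad m'=\beta(m-hw).
\]
Expanding and then maximizing over $m$, we obtain
\begin{align*}
V'-V&=-2hw^2+(1+\beta^2)(h^2w^2-2hwm)-(1-\beta^2)m^2\\
&\le-2hw^2+\frac{2(1+\beta^2)}{1-\beta^2}h^2w^2\le-2hw^2+2\kappa h^2w^2 .
\end{align*}
Let $\delta:=z-z'=\kappa uw^2$ and $g:=u-z$. The term $(z-\sqrt2)^2$ changes by $\delta(\delta-2z+2\sqrt2)$.
Also $-hw^2=\delta(u^2-2)/u\le2\delta(u-\sqrt2)$. This gives the following analogue of \eqref{eq:identity}:
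\begin{equation}\label{eq:E}
E'-E\le\delta\Big[\delta+2g+\frac{\kappa^2(2-u^2)^2}{u}\Big].
\end{equation}
Moreover, $g_0=0$, and \eqref{eq:u} gives $g'=\beta(g+\delta)$.

\paragraph{Induction.}
Put $M:=2R^2$, so that $\kappa^2\sqrt M<1/280$.
We claim that $1\le u_t\le\frac32$ and $E_t\le M$ for all $t$. This holds at $t=0$.
Assume it up to time $t$, and let $s\le t$. Then $w_s^2\le2V_s\le4M$, whence
\[
0\le\delta_s\le6\kappa M,\qquad0\le g_s\le\frac{\beta}{1-\beta}\,6\kappa M=3\kappa(\kappa-1)M .
\]
Since $|z_s-\sqrt2|\le\sqrt M$, both $u_s=z_s+g_s$ and $z_{s+1}=z_s-\delta_s$ lie within $2\sqrt M$ of $\sqrt2$.
In particular, the convex combination $u_{t+1}=\beta u_t+(1-\beta)z_{t+1}$ lies in $[1,\frac32]$.
Furthermore $(2-u_s^2)^2/u_s\le36M$, so the bracket in \eqref{eq:E} is at most $42\kappa^2M$. Summing over $s\le t$,
\[
E_{t+1}\le E_0+42\kappa^2M\,(z_0-z_{t+1})\le\frac M2+126\kappa^2M^{3/2}\le M .
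\]
This proves the claim, and hence $\tau_0=\infty$.
By Theorem~\ref{thm:main}, $u_t$ converges, so $z_t\to u_\infty$ and $(u_\infty-\sqrt2)^2\le2R^2$.
Therefore $u_\infty\ge\sqrt2(1-R)$ and $u_0^2-u_\infty^2\le\epsilon+4R$. \qed

\end{document}
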